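# Distributional Lifting over Exponentially Many Pieces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributional-lifting theorem turns a learner for a family of simple distributions into a learner for mixtures of them. The lifter of Blanc, Lange, Strassle, and Tan trains the base learner on each piece of the mixture, so it pays for the number of pieces. Starting from the uniform distribution, it therefore cannot reach even the $\frac13$-biased product distribution.

We show that statistical query (SQ) learners can be lifted over exponentially many pieces. Any SQ learner of complexity $T$ for uniform distributions on subcubes lifts, using only random examples, to all product distributions in time $T^{O(\log n)}$ and to high-temperature Markov random fields in time $T^{\mathrm{polylog}(n)}$. The first bound is optimal in the SQ model. For bounded-degree Ising models the second holds up to the tree-uniqueness threshold, beyond which lifting can cost $2^{\Omega(n/\log n)}$. More generally, for every target distribution without heavy atoms, we characterize the query cost of lifting, up to polynomial factors, by a form of threshold rank.

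## 1 Introduction

**Learning under the uniform distribution.** Much of computational learning theory assumes that examples are uniform over $\{\pm1\}^n$. The assumption gives fast algorithms for constant-depth circuits, functions of halfspaces, and many other classes [LMN93, KOS04, KKMS08]. Apart from those based on Gaussian elimination, nearly all known algorithms for learning from uniform random examples fit in Kearns's statistical query model [Kea98].

**Beyond the uniform distribution.** Extensions to other distributions have come one technique at a time. The low-degree algorithm was extended to product distributions in [FJS91, BOW10], and only recently to high-temperature graphical models [CGMV26, FYYZ26]. Each extension reopens the analysis of that algorithm. One would prefer a single theorem saying which distributions are as easy as the uniform one, whatever the class and the algorithm.

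### 1.1 Prior work of [BLMT23, BLST25]

Blanc, Lange, Malik, and Tan [BLMT23] proposed *distributional lifting* as a route to such a theorem. Using a conditional sample oracle, they lifted uniform-distribution learners to distributions that a shallow decision tree splits into uniform pieces. Blanc, Lange, Strassle, and Tan [BLST25] removed the oracle and allowed any base family $\mathcal D$ closed under restrictions.

> **[BLST25]'s lifter.** Suppose $\mathcal C$ is learnable in polynomial time under every $D\in\mathcal D$. If the support of $\mu$ splits into subcubes of codimension at most $d$, on each of which $\mu$ belongs to $\mathcal D$, then $\mathcal C$ is learnable under $\mu$ in time $n^{O(d)}$.

### 1.2 Downsides of lifting piece by piece

1. **There must be few pieces.** The base learner needs a sample from each piece. Let $\mu_{1/3}$ have independent coordinates, each equal to $+1$ with probability $\frac13$. Its Hellinger affinity with the uniform distribution on any subcube is at most $0.99^n$, so approximating it takes $2^{\Omega(n)}$ subcubes. Existing lifters thus miss even the extension from uniform to product distributions.

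2. **There is no converse.** The number of pieces bounds the sample cost of lifting from above. It was not known which property of $\mu$ determines that cost.

## 2 This work

Say that $A$ learns $\mathcal C$ *on subcubes* if it learns $\mathcal C$ under the uniform distribution on every subcube. When $\mathcal C$ is closed under restrictions, any uniform-distribution learner gives such an $A$.

> **Theorem 1** (Informal; see Theorems 7.1 and 7.3). Let $A$ be an SQ algorithm of complexity $T\ge n$ that learns $\mathcal C$ on subcubes to error $\varepsilon$. Then $\mathcal C$ is learnable from random examples to error $\varepsilon+\delta$:
>
> 1. under any unknown product distribution, in time $(T/\delta)^{O(\log n)}$;
> 2. under any unknown high-temperature Markov random field, in time $(T/\delta)^{\mathrm{polylog}(n)}$.
>
> If $A$ is agnostic, so is the lifted learner.

Part 2 includes all Ising models with degree at most $d$, bounded fields, and interactions of size at most $\beta$, provided $(d-1)\tanh\beta<1$. This is the tree-uniqueness condition. Neither this condition nor the exponent in Part 1 can be improved.

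> **Theorem 2** (Informal; see Section 9.1). Lifting SQ learners to $\mu_{1/3}$ can require query complexity $T^{\Omega(\log n)}$. If $(d-1)\tanh\beta>1$, lifting to a degree-$d$ Ising model can raise the query complexity from $\mathrm{poly}(n)$ to $2^{\Omega(n/\log n)}$.

Both lower bounds come from a general characterization. A mixture defines a random walk: from a point, move to a random piece that could have generated it, and then to a random point of that piece. The number of pieces bounds the *rank* of this walk. The cost of lifting is governed by its *threshold rank*, the number of non-negligible eigenvalues, which can be exponentially smaller.

> **Theorem 3** (Informal; see Theorem 8.2). For every $\mu$ without heavy atoms, the query cost of lifting complexity-$T$ SQ learners from subcubes to $\mu$ is, up to polynomial factors, the least rank at threshold $1/\mathrm{poly}(T)$ of a mixture of subcubes close to $\mu$.

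**Overcoming an impossibility result.** Some restriction on $A$ is necessary. A lifter that treats $A$ only as a map from samples to hypotheses needs $2^{\Omega(n)}$ examples or calls to reach $\mu_{1/3}$ (Section 9.2). Our lifter instead answers $A$'s statistical queries on pieces from which it has seen no example.

### 2.1 Other related work

**The work of [CGMV26].** Chandrasekaran, Gaitonde, Moitra, and Vasilyan, following a direction proposed by Kanade and Mossel [KM15], transfer noise-sensitivity bounds and low-degree approximations from the uniform distribution to rapidly mixing Ising models. For the low-degree algorithm their exponents are better than ours, and they cover some models that we do not, such as Sherrington–Kirkpatrick.

Theorem 1 transfers every SQ algorithm, with no assumption on degree or noise sensitivity. It also allows interactions of order above two, while their noise-sensitivity transfer is for pairwise interactions. For instance, it gives quasipolynomial-time learners for functions of polylogarithmically many halfspaces under all the Markov random fields of Definition 7.2.

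**Inverting a sampler.** If $\mu$ has an invertible sampler, learning under $\mu$ reduces to uniform-distribution learning of $\mathcal C$ composed with the sampler [BCKRS22]. This needs a learner for a larger class. We use only the learner for $\mathcal C$.

**Techniques.** We use coalescing couplings [PW96], randomized rounding of statistical queries [ILPS22], and the GLMtron update [KKKS11]. Our decomposition of Markov random fields applies the Edwards–Sokal coupling [ES88] gradually, in the spirit of localization schemes [CE22]. Claim 8.3 is a variant of the fact that signing a graph does not greatly increase its threshold rank [AHRS25]; see also [BRS11]. Our SQ lower bounds end with the standard argument of [BFJ+94].

## 3 Technical Overview

Write $\mu=\mathbb E_{\theta\sim\pi}D_\theta$, and suppose that $A$, run on piece $\theta$, asks the query $\phi(\theta,\cdot)$. The correct answer is
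$$a(\theta)=\mathbb E_{x\sim D_\theta}[\phi(\theta,x)f(x)].$$
We learn the whole function $a$, one round of queries at a time. To classify a new point, we choose a random piece containing it and run $A$ there on the learned answers.

### 3.1 A first attempt and why it fails

If $\phi$ does not depend on $\theta$, then $a$ is a smoothed version of a fixed function, and one can hope to learn it by low-degree regression. But $A$ is a black box. It might multiply its query by a pseudorandom sign depending on $\theta$, and then $a$ has no low-degree approximation. Our features must be built from $A$'s own queries.

### 3.2 Our actual lifter

If two pieces $\theta,\theta'$ share a point $x$, the product $\phi(\theta,x)\phi(\theta',x)$ compares their queries without using a label. Weighting the walk on pieces by these products gives a positive semidefinite operator $K$. For every $f$, the function $a$ lies close to the top eigenspace of $K$. Hence $a\approx K^tu$ for some $u$ of controlled norm.

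Now run the walk from all pieces with shared randomness. If the trajectories merge within $t$ steps, then only a few values of $u$ matter. So $a$ is approximately a linear combination of a small number of explicit features, and regression finds the coefficients.

Adaptivity causes a further difficulty. Evaluating a feature requires the current query at several other pieces. Each of these depends on earlier answers, which involve still more pieces. This recursion has depth $T$ and exponential size. We use coalescence a second time to show that it visits few *distinct* pieces, so memoization makes it efficient.

### 3.3 Extension to Markov random fields

For product distributions the walk coalesces in $O(\log n)$ steps. For a Markov random field we use pieces that are slightly hotter versions of the same model, with some coordinates fixed. A constant number of such steps leads to product distributions. Our lifter outputs an SQ algorithm, so these steps compose.

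## 4 Discussion and Future Work

[BLST25] ask in what formal sense the distributions that make learning hard are complicated. For SQ learning, Theorem 3 gives an answer: a class that is easy on subcubes can be hard only under distributions of large rank, and every such distribution without heavy atoms makes some such class hard.

Several gaps remain. Theorem 3 concerns queries rather than time. Our efficient lifter must simulate the walk, so in both applications it first estimates the parameters of $\mu$. It preserves tolerance to label noise, but we do not treat corruptions of the marginal. Finally, we do not know whether the exponent in Part 2 of Theorem 1 can be reduced to $O(\log n)$.

## 5 Preliminaries

**Notation.** Let $X=\{\pm1\}^n$. We identify a restriction $\rho\in\{\pm1,\star\}^n$ with its subcube and with the uniform distribution on it. Labels are described by $f:X\to[-1,1]$: the label $y\in\{\pm1\}$ of $x$ has mean $f(x)$. Put
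$$\mathrm{error}(h,D)=\Pr_{x\sim D}[h(x)\ne y],\qquad \mathrm{opt}(D)=\min_{c\in\mathcal C}\mathrm{error}(c,D).$$
In realizable learning $f\in\mathcal C$, and in agnostic learning $f$ is arbitrary. Error bounds are in expectation. Real arithmetic has unit cost.

**Definition 5.1** (SQ learner). An SQ learner receives a description of $D$. It adaptively submits functions $\phi:X\to[-1,1]$ and receives $\mathbb E_D[\phi f]$ up to a tolerance $\tau$. Its guarantee must hold for every oracle that respects the tolerance. It has *query complexity* $T\geq1$ if it makes at most $T$ queries and $\tau\ge1/T$. It has *complexity* $T$ if it also runs in time $T$, including the time to evaluate a query or its hypothesis at a point.

A general query in Kearns's model has the form $\phi_0(x)+y\phi(x)$, and its first term can be estimated by sampling from $D$. So this definition loses only polynomial factors and an arbitrarily small inverse-polynomial amount of error [BF02]. We enforce the time and range bounds on $A$ even when it is given invalid answers.

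**Decompositions.** A *decomposition* of $\mu$ is an identity $\mu=\mathbb E_{\theta\sim\pi}D_\theta$, where $\pi$ has finite support $\Theta$. It defines a joint law of $(\theta,x)$. One step of its *walk* moves from $\theta$ to $x\sim D_\theta$, and then to a piece $\theta'$ drawn from the conditional law given $x$. The walk preserves $\pi$.

An *implementation* consists of three deterministic maps of random seeds:

- a sampler for $\mu$;
- a map $\mathrm{up}_\omega$ such that $\mathrm{up}_\omega(x)$ has the law of $\theta$ given $x$;
- maps $x_e,F_e$ such that $(x_e(\theta),F_e(\theta))$ has the law of one step $(x,\theta')$ from $\theta$.

It is *efficient* if, for every $\xi>0$, each map can be computed in time $\mathrm{poly}(n/\xi)$, correctly on any fixed input except with probability $\xi$ over the seed. Auxiliary coins count as part of the seed.

**Definition 5.2** (Coalescence). For $t,R,\kappa\ge1$, an implementation is *$(t,R,\kappa)$-coalescing* if the composition $F$ of $t$ independent maps $F_e$ satisfies
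$$\mathbb E|F(Y)|\le Rp^\kappa+|Y|/p\qquad\text{for all }Y\subseteq\Theta\text{ and }p\ge1.$$

## 6 Our lifter and its analysis

**Theorem 6.1.** Suppose $\mu=\mathbb E_\pi D_\theta$ has an efficient $(t,R,\kappa)$-coalescing implementation. Let $A$ be an SQ learner of complexity $T\ge n$, and let $\delta\in(0,1)$. There is an SQ learner $\mathrm{Lift}_A$ for $\mu$ of complexity
$$\big(R\,(T/\delta)^{\kappa t}\big)^{O(1)}$$
with the following guarantee. For every $f$, if $A$ has error at most $\varepsilon_\theta$ on each $D_\theta$, then $\mathrm{Lift}_A$ has error at most $\mathbb E_\pi\varepsilon_\theta+\delta$ on $\mu$. The same holds with query complexity in place of complexity throughout.

Set
$$\gamma=\Big(\frac{\delta}{8T^2}\Big)^2,\qquad N=\lceil\gamma^{-6}\rceil,\qquad L=\gamma^{-4t-1},$$
$$M=\lceil R(L/\gamma)^{\kappa+1}\rceil,\qquad r=L\sqrt M,\qquad m=\lceil(6rN^tM/\gamma)^2\rceil.$$
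Write $\mathrm{clip}$ for truncation to $[-1,1]$. Norms of vectors are Euclidean, and norms of functions on $\Theta$ are taken under $\pi$.

> **$\mathrm{Lift}_A$.** Draw and fix the coins of $A$. For rounds $i=1,\dots,T$, using fresh randomness at each step:
>
> 1. **Query.** Let $\phi(\theta,\cdot)$ be the $i$th query of $A$ on piece $\theta$, given the answers $\mathrm{rd}_j(\hat a_j(\theta))$ for $j<i$.
>
> 2. **Features.** Put independent step seeds on the edges of an $N$-ary tree of depth $t$. For an edge $e$, let
> $$\sigma_e(\theta)=\phi(\theta,x_e(\theta))\,\phi(F_e(\theta),x_e(\theta)).$$
> For a node $w$, let $F_w(\theta)$ be the piece reached from $\theta$ along the path to $w$. Let $\sigma_w(\theta)$ be the product of the factors $\sigma_e$ along this trajectory. Draw $M$ reference pieces from $\pi$, and let $Z_w$ be their image under $F_w$. For each leaf $w$ and $z\in Z_w$, define
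> $$\psi_{w,z}(\theta)=N^{-t/2}\sigma_w(\theta)\,\mathbf 1[F_w(\theta)=z].$$
>
> 3. **Measure.** Draw seeds $\omega_1,\dots,\omega_m$. For each $(w,z)$, ask the query
> $$x\mapsto\frac1m\sum_{l}\phi(\mathrm{up}_{\omega_l}(x),x)\,\psi_{w,z}(\mathrm{up}_{\omega_l}(x))$$
> with tolerance $m^{-1/2}$. Project the vector of answers onto the unit ball to get $\hat b$.
>
> 4. **Fit.** Set $c_1=0$. For $j=1,\dots,m$, let $g_j=\mathrm{clip}\langle c_j,\psi\rangle$ and draw $\theta_j\sim\pi$. Let $c_{j+1}$ be the projection of $c_j+\gamma(\hat b-g_j(\theta_j)\psi(\theta_j))$ onto the ball of radius $r$. Set $\hat a_i=g_j$ for a uniform $j\in[m]$.
>
> 5. **Round.** Let $\mathrm{rd}_i$ round to a grid of spacing $1/T$ with a uniformly random offset.
>
> Let $h_\theta$ be the output of $A$ on piece $\theta$, given these answers. Draw $\omega$ and return $H(x)=h_{\mathrm{up}_\omega(x)}(x)$.

Note that $\|\psi(\theta)\|\le1$ and that $\psi$ has at most $N^tM$ coordinates. Functions on $\Theta$ are stored implicitly, through the seeds and coefficients.

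### 6.1 Time-efficiency

**Lemma 6.2.** Fix a piece $\theta$ and $\xi>0$. All features, queries and answers at $\theta$ can be evaluated in time $(R(T/\delta)^{\kappa t}/\xi)^{O(1)}$. The evaluation is correct except on an event of probability $\xi$ that depends only on $\theta$ and the step seeds.

*Proof.* The round-$i$ features at a piece require the round-$i$ query at its images under the nodes of tree $i$. These queries require the features of earlier rounds at those images. So every piece visited is the endpoint of a *route* from $\theta$. This is a sequence of edges that descends from the root of one tree, then from the root of an earlier tree, and so on. We memoize, treating each piece once per round. It remains to count the distinct pieces visited.

A route can be extended by one edge in at most $TN$ ways. Let $G=(TN)^t$. There are at most $2G$ edges in all. Let $Y_{j,e}$ be the set of endpoints of routes of length $jt$ whose last edge is $e$, and let $n_j=\sum_e\mathbb E|Y_{j,e}|$. Then $n_1\le G$.

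Each edge $e$ has at most $G$ continuations of length $t$. A continuation uses distinct edges, which lie below $e$ or in earlier trees. Its seeds are therefore independent of each other and of $Y_{j,e}$. Definition 5.2 with $p=2G$ gives
$$n_{j+1}\le 2G^2R(2G)^\kappa+n_j/2,$$
so $n_j\le4G^2R(2G)^\kappa$ for all $j$.

Routes have length at most $Tt$. Hence the expected number of pairs $(\theta',e)$ for which we compute $F_e(\theta')$ is at most $V=O(TG^3R(2G)^\kappa)$.

Stop, returning a default value, after $2V/\xi$ such computations. By Markov's inequality the exact evaluation exceeds this budget with probability at most $\xi/2$. Compute each step with failure probability $\xi/(2V)$. The set of pieces to which $e$ is applied is independent of the seed of $e$, so some step fails with probability at most $\xi/2$. ∎

The same bound holds when $\theta$ is itself produced by the sampler and by $\mathrm{up}$, whose seeds are independent of the trees. Take $\xi=\delta/(10Tm)$. This gives the complexity bound in Theorem 6.1.

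Failures matter in two places. Inside a query of Step 3, they change its true value by at most $2\xi\le m^{-1/2}$ in expectation, and we account for this in Claim 6.5. Outside these queries there are at most $T(m+M)+1$ evaluations, counting the one at a test point. All are correct except with probability $\delta/2$. We charge this $\delta/2$ to the error and treat those evaluations as exact.

### 6.2 Correctness

Let $a_i(\theta)=\mathbb E_{D_\theta}[\phi(\theta,\cdot)f]$ be the true answer to the round-$i$ query. We first show that it suffices to approximate each $a_i$ on average. We then show that the features can approximate $a_i$, and that Step 4 finds an approximation.

**Claim 6.3** (Average accuracy suffices). Suppose each $\hat a_i$ is chosen before the offset of $\mathrm{rd}_i$, and $\mathbb E\|a_i-\hat a_i\|_1\le\eta$. Then
$$\mathbb E\,\mathbb E_{\theta\sim\pi}\,\mathrm{error}(h_\theta,D_\theta)\le\mathbb E_\pi\varepsilon_\theta+T^2\eta.$$

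*Proof.* Consider the oracle on $D_\theta$ that applies $\mathrm{rd}_i$ to the exact answer to the $i$th query. It respects the tolerance, and its offsets are independent of $A$'s coins. So $A$ has error at most $\varepsilon_\theta$ against it. The simulated run agrees with this run unless $\mathrm{rd}_i(\hat a_i(\theta))\neq\mathrm{rd}_i(a_i(\theta))$ for some $i$. Both numbers are fixed before the $i$th offset is drawn, so round $i$ causes a disagreement with probability at most $T\,\mathbb E|a_i(\theta)-\hat a_i(\theta)|$. Sum over $i$ and average over $\theta$. ∎

Now fix a round, and write $a=a_i$. The query $\phi$ is determined by the earlier rounds.

**Claim 6.4** (The features approximate the answers). There is a vector $c^\star$, depending on the tree and the reference pieces, such that $\|c^\star\|\le r$ and $\mathbb E\|a-\langle c^\star,\psi\rangle\|_1\le6\gamma$.

*Proof.* Define $B:L^2(\mu)\to L^2(\pi)$ by $(Bg)(\theta)=\mathbb E_{D_\theta}[\phi(\theta,\cdot)g]$, so that $a=Bf$. Its adjoint is $(B^*u)(x)=\mathbb E[\phi(\theta,x)u(\theta)\mid x]$. Therefore $K=BB^*$ is positive semidefinite and satisfies
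$$(Ku)(\theta)=\mathbb E_e\big[\sigma_e(\theta)\,u(F_e(\theta))\big].\tag{1}$$
Let $\Pi$ project onto the eigenvectors of $K$ with eigenvalue at least $\gamma^2$. Since $\|(I-\Pi)B\|^2=\|(I-\Pi)K(I-\Pi)\|\le\gamma^2$, we have
$$\|a-\Pi a\|_2\le\gamma.$$

For $0\le s\le t$, let $u_s=K^{-s}\Pi a$, with the inverse taken on the range of $\Pi$. Then $\|u_s\|_2\le\gamma^{-2s}$, and $Ku_s=u_{s-1}$ for $s\geq1$. Define
$$v_s(\theta)=N^{-s}\sum_{w\text{ at depth }s}\sigma_w(\theta)\,u_s(F_w(\theta)),$$
so that $v_0=\Pi a$. Condition on $\theta$ and on the first $s-1$ levels of edges. The summands of $v_s$ are then independent, and by (1) the mean of $v_s$ is $v_{s-1}$. Since $F_w(\theta)\sim\pi$ when $\theta\sim\pi$,
$$\mathbb E\|v_s-v_{s-1}\|_2^2\le N^{-s}\|u_s\|_2^2\le\gamma^{2s}.$$
Hence $\mathbb E\|a-v_t\|_1\le\gamma+\sum_{s\geq1}\gamma^s\le3\gamma$.

Let $\bar u$ be $u_t$ truncated to $[-L,L]$. Replacing $u_t$ by $\bar u$ in $v_t$ costs at most $\|u_t\|_2^2/L\le\gamma$ in expected $L^1$ norm.

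Next, delete the summands with $F_w(\theta)\notin Z_w$. Let $Y$ consist of $\theta$ and the $M$ reference pieces. These are exchangeable, so Definition 5.2 with $p=L/\gamma$ gives
$$\Pr[F_w(\theta)\notin Z_w]\le\frac{\mathbb E|F_w(Y)|}{M+1}\le\frac{2\gamma}{L}.$$
The deletion therefore costs at most $2\gamma$. What remains is $\langle c^\star,\psi\rangle$ with $c^\star_{w,z}=N^{-t/2}\bar u(z)$, and $\|c^\star\|^2\le L^2M=r^2$. ∎

**Claim 6.5** (The fit succeeds). $\mathbb E\|a-\hat a_i\|_2^2\le16\gamma$.

*Proof.* Let $b=\mathbb E_\pi[a\psi]$. With exact evaluation, the true value of query $(w,z)$ is an average of $m$ independent variables in $[-1,1]$ with mean $b_{w,z}$. Sampling, evaluation failures and the tolerance each contribute expected error at most $m^{-1/2}$. Since $\|b\|\le1$, projection does not increase the error, and
$$\mathbb E\|\hat b-b\|\le3N^tM/\sqrt m\le\gamma/(2r).$$

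Put $v^\star=\langle c^\star,\psi\rangle$ and $v=\langle c_j,\psi\rangle$. Since $a\in[-1,1]$ and $g_j=\mathrm{clip}(v)$, we have $(a-g_j)(a-v)\ge(a-g_j)^2$ pointwise. Consequently
$$\big\langle b-\mathbb E_\pi[g_j\psi],\,c^\star-c_j\big\rangle=\mathbb E_\pi[(a-g_j)(v^\star-v)]\ge\|a-g_j\|_2^2-2\|a-v^\star\|_1.$$
Each update has norm at most $2\gamma$, and projection does not increase the distance to $c^\star$. Thus
$$\mathbb E_{\theta_j}\|c_{j+1}-c^\star\|^2\le\|c_j-c^\star\|^2+4\gamma^2-2\gamma\Big(\|a-g_j\|_2^2-2\|a-v^\star\|_1-2r\|\hat b-b\|\Big).$$
Summing over $j$ and applying Claim 6.4,
$$\mathbb E\|a-\hat a_i\|_2^2\le\frac{r^2}{2\gamma m}+2\gamma+12\gamma+\gamma\le16\gamma.\qquad∎$$

*Proof of Theorem 6.1.* For a test point $x\sim\mu$, the pair $(\mathrm{up}_\omega(x),x)$ has the law of $(\theta,x)$. So the expected error of $H$ is the quantity bounded in Claim 6.3. By Claim 6.5 we may take $\eta=4\sqrt\gamma$, for which $T^2\eta=\delta/2$. Adding the $\delta/2$ from Section 6.1 gives the error bound. The number and tolerance of the queries do not depend on the running time of $A$, which gives the last assertion. ∎

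### 6.3 Noise tolerance

Theorem 6.1 makes no assumption on $f$. If $A$ is agnostic, take $\varepsilon_\theta=\mathrm{opt}(D_\theta)+\varepsilon$. Since $\mathbb E_\pi\mathrm{opt}(D_\theta)\le\mathrm{opt}(\mu)$, the lifted learner has error at most $\mathrm{opt}(\mu)+\varepsilon+\delta$. This applies to all the upper bounds below.

## 7 Lifting learners to product distributions and Markov random fields

### 7.1 Product distributions

**Theorem 7.1.** Suppose an SQ learner of complexity $T\ge n$ learns $\mathcal C$ on subcubes to error $\varepsilon$. Then $\mathcal C$ is learnable to error $\varepsilon+\delta$ under every product distribution $\mu$ with SQ complexity $(T/\delta)^{O(\log n)}$. The same time bound suffices to learn from random examples when $\mu$ is unknown.

*Proof.* Let $\mathrm{span}(x,z)$ be the smallest subcube containing $x$ and $z$. For a seed $z\sim\mu$, set $\mathrm{up}_z(x)=\mathrm{span}(x,z)$. When $x,z$ are independent draws from $\mu$, swapping $x_i$ and $z_i$ preserves both their joint law and their span. So $x$ is uniform on the span, conditioned on the span. This decomposes $\mu$ into subcubes.

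A step seed is a pair $(\nu,z)$ with $\nu$ uniform and $z\sim\mu$. The step fills the free coordinates of $\rho$ from $\nu$ to get $x$, and moves to $\mathrm{span}(x,z)$.

After step $j$, coordinate $i$ of the piece lies in $\{z^{(j)}_i,\star\}$. If $\nu_i^{(j+1)}=z_i^{(j)}$, both possibilities produce the same $x_i$, and this coordinate no longer depends on the starting piece. These events are independent and have probability $\frac12$. For $t=\lceil\log_2n\rceil+1$,
$$\mathbb E|F(\Theta)|\le(1+2^{1-t})^n\le3.$$
The implementation is thus $(t,3,1)$-coalescing, and Theorem 6.1 applies.

The implementation uses $\mu$ only to compare its biases with uniform random numbers. Biases estimated to within $\xi/n$ therefore suffice for failure probability $\xi$. We estimate them, and answer the lifted learner's queries, from random examples. This has polynomial overhead, and the chance of a bad estimate is absorbed by rescaling $\delta$. ∎

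### 7.2 Markov random fields

For $s\in[0,1]$, let
$$\mu_s(x)\propto\exp\Big(\sum_ih_ix_i+s\sum_{2\le|S|\le k}J_S\chi_S(x)\Big),\qquad\chi_S(x)=\prod_{i\in S}x_i.$$
Write $\mu_s^\rho$ for $\mu_s$ conditioned on $\rho$. Let $\mathrm{dist}$ be Hamming distance on $\{\pm1,\star\}^n$. Let $W_1$ be the least expected Hamming distance under a coupling of two distributions.

**Definition 7.2.** The model $\mu=\mu_1$ is *high-temperature with parameters $(k,\Lambda,C)$* if:

- **Bounded width:** $|h_i|+\sum_{S\ni i}|J_S|\le\Lambda$ for all $i$.
- **Coupling independence** [CZ23]: $W_1(\mu_s^\rho,\mu_s^{\rho'})\le C\cdot\mathrm{dist}(\rho,\rho')$ for all $s\in[0,1]$ and all $\rho,\rho'$.

By convexity and the triangle inequality, it suffices to check the second condition when $\rho'$ flips one fixed coordinate of $\rho$. By the Dobrushin comparison theorem, it holds with $C=1/\zeta$ if $\sum_{S\ni i}(|S|-1)|J_S|\le1-\zeta$ for all $i$.

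For Ising models ($k=2$) it holds throughout the uniqueness regime, by a known recursion (cf. [Wei06, CF24]). Let $W(G,v)$ be the supremum, over all fields, of the $W_1$ distance between the two conditionings of $x_v$ on the graph $G$. Other fixed coordinates can be absorbed into the fields. Flipping $x_v$ changes the fields at its neighbors $u$ in $G-v$. Make these changes one at a time. Each moves the marginal of $x_u$ by at most $\tanh|J_{uv}|$ and preserves the law given $x_u$. Hence
$$W(G,v)\le1+\sum_{u\sim v}\tanh|J_{uv}|\cdot W(G-v,u).$$
Unrolling gives a sum over self-avoiding walks. It is bounded by a constant if degrees are at most $d$, all $|J_{uv}|\le\beta$, and $(d-1)\tanh\beta<1$.

**Theorem 7.3.** Fix $k,\Lambda,C$. Theorem 7.1 holds for all high-temperature models with these parameters, with the bound $(T/\delta)^{(\log n)^{O(1)}}$.

We use two published facts about such models.

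**Fact 7.4** [KM17]. The parameters $h_i,J_S$ can be estimated to within $\xi$, with probability $1-\xi$, from random samples in time $\mathrm{poly}(n/\xi)$.

**Fact 7.5** [ALO20]. Glauber dynamics mixes in polynomial time for distributions with constant spectral independence and conditional marginals bounded away from $0$ and $1$. Coupling independence implies spectral independence, so this applies to the free coordinates of every $\mu_s^\rho$.

**Lemma 7.6** (One heating step). Let $1/\Delta=\lceil2^{k+4}k\Lambda C\rceil$ and $s\in[\Delta,1]$. Each $\mu_s^{\rho_0}$ decomposes into pieces $\mu_{s-\Delta}^\rho$, with an efficient implementation that is $(\lceil\log_2n\rceil,\,(3n)^k,\,k\ln(3n))$-coalescing.

*Proof.* **The decomposition.** Draw $x\sim\mu_s^{\rho_0}$. Independently, let each $S$ arrive as a Poisson process of rate $2\Delta|J_S|$ during the time interval $[0,1]$. Call $S$ *open* if it arrives and $J_S\chi_S(x)>0$. Define $\mathrm{up}(x)$ to be the restriction $\rho$ that extends $\rho_0$ by the values of $x$ on all open sets.

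Given $x$, the sets are open independently, and
$$\Pr[S\text{ is not open}\mid x]=e^{-\Delta|J_S|}\,e^{-\Delta J_S\chi_S(x)}.$$
For open $S$, the function $\chi_S$ is constant on $\rho$. So, given $\rho$ and the open sets, the law of $x$ is proportional to
$$\mu_s(x)\exp\Big(-\Delta\sum_SJ_S\chi_S(x)\Big)\mathbf 1[x\in\rho].$$
This is $\mu_{s-\Delta}^\rho$, which depends only on $\rho$.

**The step.** The seed contains the arrivals and a supply of uniform random numbers. Starting from the piece $\rho$, set $\varrho=\rho$. When $S$ arrives, sample the coordinates in $S$ from their marginal under $\mu_{s-\Delta}^\varrho$, by applying the inverse distribution function to a fresh uniform number. Add these values to $\varrho$. At time $1$, sample the remaining coordinates one by one.

Whatever the arrivals, the resulting $x$ has law $\mu_{s-\Delta}^\rho$. Let $F_e(\rho)=\mathrm{up}(x)$, computed with the same arrivals. This has the law of a step.

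**Coalescence.** Run the step from $\rho$ and from $\rho'$ with the same seed. Put $a=\mathrm{dist}(\rho,\rho')/k$, and let $Q_u$ count the arrivals up to time $u$ at which the sampled values differ. Then
$$\mathrm{dist}(\varrho,\varrho')\le k(a+Q_u)\quad\text{at time }u,\qquad \mathrm{dist}(F_e(\rho),F_e(\rho'))\le kQ_1.$$
An arrival of $S$ increases $Q$ with probability at most $2^k$ times the total variation distance between the two marginals on $S$. That distance is at most $\sum_{i\in S}\Pr[x_i\ne x_i']$ under any coupling of the two conditional models. By Definition 7.2, $Q$ therefore increases at rate at most
$$2^{k+1}\Delta\Lambda\cdot Ck(a+Q_u)\le(a+Q_u)/8.$$
Since $(e^{3/2}-1)/8<1/2$, the process $\exp\big(\frac{3-u}{2}(a+Q_u)\big)$ is a supermartingale on $[0,1]$. Hence $\mathbb Ee^{Q_1}\le e^{a/2}$.

Iterate this for $t=\lceil\log_2n\rceil$ steps, using Jensen's inequality:
$$\mathbb E\exp\big(\mathrm{dist}(F(\rho),F(\rho'))/k\big)\le\exp(n2^{-t}/k)\le e.$$
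Fix $\rho'$. By Markov's inequality, each $F(\rho)$ lies within distance $k\ln(ep)$ of $F(\rho')$, except with probability $1/p$. That ball has at most $(3n)^{k\ln(ep)}=(3n)^kp^{k\ln(3n)}$ elements. This verifies Definition 5.2.

**Efficiency.** Generate the arrivals by thinning processes of rate $2\Delta\Lambda$. Every random decision then compares a fresh uniform number with a scaled parameter or a conditional probability. By Fact 7.5, these probabilities can be estimated to within $\xi/\mathrm{poly}(n)$ in time $\mathrm{poly}(n/\xi)$. This decides all comparisons correctly except with probability $\xi$. It is enough to know the parameters to accuracy $1/\mathrm{poly}(n/\xi)$, since only $\mathrm{poly}(n/\xi)$ Glauber updates are made. ∎

*Proof of Theorem 7.3.* Every $\mu_0^\rho$ is a product distribution, so Theorem 7.1 gives an SQ learner for all of them. By Lemma 7.6 and Theorem 6.1, an SQ learner for all $\mu_{s-\Delta}^\rho$ gives one for all $\mu_s^\rho$. Apply this $1/\Delta=O(1)$ times, dividing the error $\delta$ among the steps. Each application raises the complexity to a power $O(\log^2n)$. If $\mu$ is unknown, first use Fact 7.4 with the smallest accuracy needed at any level, and answer the final queries from random examples. ∎

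## 8 A characterization of the cost of lifting

In this section, $\langle\cdot,\cdot\rangle$ and operators on functions of $x$ refer to $L^2(\mu)$.

**Definition 8.1** (Rank). For $\lambda,\delta\in(0,\frac12]$, let $\mathrm{rank}_{\lambda,\delta}(\mu)$ be the least trace of a positive semidefinite operator $\Psi$ for which the following holds. Some mixture $\pi$ of subcubes is within total variation distance $\delta$ of $\mu$ and satisfies
$$\mathbb E_{\rho\sim\pi}(\mathbb E_\rho g)^2\le\lambda+\langle g,\Psi g\rangle\qquad\text{for all }g:X\to[-1,1].\tag{2}$$

For an exact decomposition, the left side of (2) is $\langle g,Pg\rangle$, where $P$ is the walk on points. So the rank is at most the number of eigenvalues of $P$ above $\lambda$, which is at most the number of pieces.

**Theorem 8.2.**

1. Suppose $\mathcal C$ is learnable on subcubes to error $\varepsilon$ with query complexity $T$. Let $\lambda=(\delta/3T^2)^4$ and $R=\mathrm{rank}_{\lambda,\delta}(\mu)$. Then $\mathcal C$ is learnable under $\mu$ to error $\varepsilon+2\delta$ with query complexity $10TR/\lambda$.
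2. Suppose $\lambda\le\delta$, $\mathrm{rank}_{\lambda,\delta}(\mu)>R\geq1$, and $\max_x\mu(x)\le1/R$. Then some class is learnable on subcubes to some error $\varepsilon$ with query complexity $\mathrm{poly}(n/\lambda)$, while learning it under $\mu$ to error $\varepsilon+\delta/10$ requires query complexity at least $(\delta^2R)^{1/3}/10$.

### 8.1 Low rank suffices

Fix $\pi$ and $\Psi$ attaining the rank. For a family of queries $\phi$, define $(Bg)(\rho)=\mathbb E_\rho[\phi(\rho,\cdot)g]$. Put $\alpha=\lambda/R$, and let $\mathcal S$ be the set of $g:X\to[-1,1]$ with $\|Bg\|_2^2\ge\sqrt{2\lambda}$.

**Claim 8.3.** There are at most $2/\alpha$ functions $q_j:X\to[-1,1]$ such that every $g\in\mathcal S$ has $|\langle g,q_j\rangle|\ge\alpha/8$ for some $j$.

*Proof.* Let $g,g'$ be independent draws from any distribution on $\mathcal S$. Draw $\rho\sim\pi$, and independent $x,x'\sim\rho$. By Cauchy–Schwarz and (2),
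$$\begin{aligned}2\lambda&\le\Big(\mathbb E_{\rho,x,x'}\big[\phi(\rho,x)\phi(\rho,x')\,\mathbb E_g[g(x)g(x')]\big]\Big)^2\\&\le\mathbb E_{\rho,x,x'}\big(\mathbb E_g[g(x)g(x')]\big)^2\\&=\mathbb E_{g,g'}\mathbb E_{\rho\sim\pi}(\mathbb E_\rho[gg'])^2\;\le\;\lambda+\mathbb E_{g,g'}\langle gg',\Psi(gg')\rangle.\end{aligned}$$
So some $g'$ and some unit eigenvector $u$ of $\Psi$ satisfy $\mathbb E_g\langle g,g'u\rangle^2\ge\alpha$. Here $\|g'u\|\le1$. By the minimax theorem, there is a positive semidefinite $\Xi$ of trace one with $\langle g,\Xi g\rangle\ge\alpha$ for all $g\in\mathcal S$.

At most $2/\alpha$ vectors $u_j$ in an orthonormal eigenbasis of $\Xi$ have eigenvalue at least $\alpha/2$. The others contribute at most $\alpha/2$ to $\langle g,\Xi g\rangle$. So each $g\in\mathcal S$ has $|\langle g,u_j\rangle|\ge s:=\sqrt{\alpha/2}$ for some $j$. Truncating $u_j$ to $[-2/s,2/s]$ changes this inner product by at most $s/2$. Multiply the truncation by $s/2$ to get $q_j$. ∎

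*Proof of Part 1.* In each round, ask the queries $q_j$ with tolerance $\alpha/10$. Choose any $\hat f:X\to[-1,1]$ consistent with the answers, and put $\hat a=B\hat f$. By Claim 8.3, $(f-\hat f)/2\notin\mathcal S$. Hence
$$\|Bf-\hat a\|_1\le2(2\lambda)^{1/4}\le\delta/T^2.$$
Claim 6.3 gives error $\varepsilon+\delta$ under the mixture, and thus $\varepsilon+2\delta$ under $\mu$. ∎

This argument works for any finite base family in place of subcubes.

### 8.2 High rank yields a hard class

Let $\mathcal G$ be a distribution on functions $g:X\to[-1,1]$. Call $\mathcal G$ *$R$-hidden* if $\mathbb E_g\langle g,u\rangle^2\le2\|u\|^2/R$ for all $u$. Call a subcube *$\lambda$-revealing* if $\mathbb E_g(\mathbb E_\rho g)^2\ge\lambda/2$. We use $\mathcal G$ to write the name of each concept so that it can be read on revealing subcubes but not under $\mu$.

**Lemma 8.4.** Let $\mathcal G$ be $R$-hidden, with $R\geq1$ and $\max_x\mu(x)\le1/R$. Let $w:X\to[0,1]$ and $\lambda,\eta\in(0,1]$. There is a class with the following properties.

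- An SQ learner of query complexity $\mathrm{poly}(n/(\lambda\eta))$ has error $0$ on every $\lambda$-revealing subcube, and error at most $\frac12\mathbb E_\rho w+2\eta$ on every other subcube $\rho$.
- Under $\mu$, every SQ learner of query complexity $Q$ has error at least $\frac12\mathbb E_\mu w-R^{-1/2}-4Q^3/R$ on some concept.

*Proof.* Multiply $g$ by a random sign, so that $\mathcal G$ is symmetric. Let $M=\lceil100R^2\rceil\le2^{O(n)}$, and let $\ell$ be a sufficiently large multiple of $\lceil n/\lambda\rceil$.

Give each point an independent color $c(x)$, equal to each $j\in[\ell]$ with probability $\eta/\ell$ and to $0$ otherwise. Draw independent $g_{ij}\sim\mathcal G$ for $i\in[M]$ and $j\in[\ell]$. Finally, draw independent signs $f_i(x)$, with mean $g_{i,c(x)}(x)$ if $c(x)\ne0$ and mean $1-w(x)$ otherwise. The class is $\{f_1,\dots,f_M\}$.

**Learning on subcubes.** If $\rho$ is revealing, then $|\mathbb E_\rho g|\ge\sqrt\lambda/2$ with probability at least $\lambda/4$. By symmetry, for $i\neq i'$,
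$$\Pr\big[|\mathbb E_\rho g_{ij}-\mathbb E_\rho g_{i'j}|\ge\sqrt\lambda/2\big]\ge\lambda/8.$$
Take a union bound over the at most $3^nM^2$ triples $(\rho,i,i')$. With probability at least $0.9$, each is separated in this way by some $j$.

Let $\tau=\eta\sqrt\lambda/(10\ell)$. Given the $g_{ij}$, the pairs $(c(x),f_i(x))$ are independent across $x$. By Hoeffding's inequality, there is $S=\mathrm{poly}(n/(\lambda\eta))$ such that, with probability at least $0.9$, every subcube with more than $S$ points satisfies, for all $i$ and $j$,
$$\Big|\mathbb E_\rho[f_i\mathbf 1_{c=j}]-\frac\eta\ell\,\mathbb E_\rho g_{ij}\Big|\le\tau,\qquad\Pr_\rho[f_i=-1]\le\tfrac12\mathbb E_\rho w+2\eta.$$

The learner has three cases.

- On a subcube with at most $S$ points, it queries the indicator of each point with tolerance $1/(2S)$.
- On a larger revealing subcube, it asks the $\ell$ queries $\mathbf 1_{c=j}$ with tolerance $\tau$. Any two concepts differ by at least $3\tau$ on one of these, so it identifies the target.
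- Otherwise it outputs the constant $1$.

**Hardness under $\mu$.** Condition on the colors. Put $\bar f=(1-w)\mathbf 1_{c=0}$ and $\tilde f_i=f_i-\bar f$. For every unit vector $u$,
$$\mathbb E\langle\tilde f_i,u\rangle^2\le\sum_j\mathbb E_g\langle g,u\mathbf 1_{c=j}\rangle^2+\sum_x\mu(x)^2u(x)^2\le3/R.$$
The $\tilde f_i$ are independent and identically distributed, with norm at most $2$. So $\frac1M\sum_i\tilde f_i\otimes\tilde f_i$ has expected squared Frobenius distance at most $16/M$ from its mean. With probability at least $0.84$ the distance is at most $1/R$, and then
$$\frac1M\sum_i\langle\tilde f_i,u\rangle^2\le\frac4R\qquad\text{whenever }\|u\|\le1.\tag{3}$$
Fix an outcome in which all three good events hold.

Let the oracle answer according to $\bar f$ whenever the tolerance allows it. Fix the learner's coins, and let $h$ be its output when all answers follow $\bar f$. By (3), each of these answers is invalid for at most a $4Q^2/R$ fraction of the concepts. So the learner outputs $h$ on all but a $4Q^3/R$ fraction. Moreover,
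$$\frac1M\sum_i\frac{1-\langle h,f_i\rangle}{2}\ge\frac{1-\langle h,\bar f\rangle}{2}-R^{-1/2}\ge\frac12\mathbb E_\mu w-R^{-1/2}.$$
Averaging over the coins completes the proof. ∎

*Proof of Part 2 of Theorem 8.2.* Consider a game in which one player chooses $(\pi,\Psi)$, with $\Psi\succeq0$ of trace at most $R$. The other chooses $(w,\mathcal G)$ and receives
$$\frac1\delta\,\mathbb E_{\rho\sim\pi}\big[\mathbb E_\mu w-\mathbb E_\rho w\big]+\frac1\lambda\,\mathbb E_g\Big[\mathbb E_{\rho\sim\pi}(\mathbb E_\rho g)^2-\langle g,\Psi g\rangle\Big].$$
The payoff depends on $\mathcal G$ only through its second moments. It is affine in each player's choice, and both strategy sets are compact and convex.

Since the rank exceeds $R$, each $(\pi,\Psi)$ violates the distance bound or (2). So each has a reply of payoff greater than $1$. By the minimax theorem, a single $(w,\mathcal G)$ achieves payoff at least $1$ against all $(\pi,\Psi)$.

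Taking $\Psi=R\,u\otimes u$ for a unit vector $u$ gives $R\,\mathbb E_g\langle g,u\rangle^2\le1+\lambda/\delta\le2$. So $\mathcal G$ is $R$-hidden. Taking $\Psi=0$ and $\pi$ a point mass shows that every non-revealing $\rho$ has $\mathbb E_\rho w\le\mathbb E_\mu w-\delta/2$.

Apply Lemma 8.4 with $\eta=\delta/40$. If some subcube is non-revealing, put $\varepsilon=\frac12\mathbb E_\mu w-\delta/5$, which is positive. If all are revealing, use $w\equiv1$ and $\varepsilon=0$. In both cases the error on subcubes is at most $\varepsilon$. For $1\le Q\le(\delta^2R)^{1/3}/10$, we have $R^{-1/2}+4Q^3/R<\delta/10$. So the error under $\mu$ exceeds $\varepsilon+\delta/10$. ∎

## 9 Limitations of lifting

Throughout this section $n$ is sufficiently large.

### 9.1 Proof of Theorem 2

**The exponent for product distributions.** Let $\log n\le j\le\sqrt n$. Define $g_i(x)=(3x_i+1)/4\in\{1,-\frac12\}$, and let $\mathcal G$ be uniform on the products $\prod_{i\in S}g_i$ with $|S|=j$.

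These products are orthogonal under $\mu_{1/3}$, so $\mathcal G$ is $R$-hidden for $R=\binom nj$. Also, every point has mass at most $(2/3)^n\le1/R$. On any subcube, $\mathbb E_\rho g_i\in\{1,-\frac12,\frac14\}$. So every subcube is $16^{-j}$-revealing.

Apply Lemma 8.4 with $w\equiv1$ and $\eta=\frac12$. The resulting class is exactly learnable on subcubes with query complexity $T=2^{O(j)}$. Reaching error $0.4$ under $\mu_{1/3}$ requires query complexity $\Omega(R^{1/3})=T^{\Omega(\log n)}$. ∎

**The uniqueness threshold.** We use phase coexistence on random regular graphs.

**Fact 9.1** [GM07, DM10]. Let $d\geq3$ and $(d-1)\tanh\beta>1$. There is $c>0$ such that, for all large even $m$, some $d$-regular graph on $m$ vertices has the following property. Its zero-field Ising model with all interactions equal to $\beta$ satisfies $\Pr[|\sum_ix_i|\le cm]\le e^{-cm}$.

Take $m=\Theta(\log n)$, with a sufficiently large constant. Let $\mu$ consist of $r=\lfloor n/m\rfloor$ independent copies of this model, padded with isolated vertices. Let $S_b$ be the sum of the spins in copy $b$.

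Let $\mathcal G$ be uniform on the functions $\prod_{b\in I}\mathrm{sgn}(S_b)$ for $I\subseteq[r]$, where $\mathrm{sgn}(0)=0$. They are orthogonal under $\mu$, so $\mathcal G$ is $2^r$-hidden. Bounded width gives $\max_x\mu(x)\le e^{-\Omega(n)}\le2^{-r}$. Let $w$ indicate that $|S_b|>cm$ for every $b$. By Fact 9.1, $\mathbb E_\mu w\ge0.99$.

On any subcube, Hoeffding's inequality gives $|S_b-\mathbb E_\rho S_b|<cm/2$ except with probability $n^{-2}$. If $|\mathbb E_\rho S_b|\ge cm/2$ for all $b$, then the vector of signs takes a single value with probability at least $1-1/n$, so $\rho$ is $1$-revealing. Otherwise $\mathbb E_\rho w\le n^{-2}$.

Lemma 8.4 with $\eta=1/n$ now gives a class learnable on subcubes to error $3/n$ with query complexity $\mathrm{poly}(n)$. Reaching error $0.4$ under $\mu$ requires query complexity $2^{\Omega(n/\log n)}$. ∎

### 9.2 Why arbitrary learners cannot be lifted

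A *sample-based black-box lifter* knows nothing about $\mathcal C$. It draws random examples and calls the base learner on labeled samples of its choice. The lifter of [BLST25] has this form.

**Proposition 9.2.** Suppose such a lifter achieves error $0.4$ under $\mu_{1/3}$ whenever the base learner has error $o(1)$ on subcubes from $n^3$ examples. Then it uses $2^{\Omega(n)}$ examples or calls.

*Proof.* Let $\mathcal C=\{f\}$ for a uniformly random Boolean function $f$. Call a set *balanced* if it has at least $1000n$ points and, in each coordinate, the fraction of $+1$ entries is either $0$ or at least $0.45$. The base learner returns $f$ if its sample is correctly labeled and the distinct points form a balanced set. Otherwise it returns a lookup table for the sample.

This learner succeeds on subcubes. If $|\rho|\le n^{3/2}$, the sample covers $\rho$ with high probability. Otherwise the distinct points form a uniformly random subset of their size, and this set is balanced with high probability by Hoeffding's inequality.

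Let $g=(g_1,\dots,g_n)$ be as in Section 9.1. The average of $g$ over a balanced set has norm at least $0.175\sqrt n$. For a small constant $c>0$, with high probability all pairs among $2^{cn}$ examples from $\mu_{1/3}$ have $g(x)\cdot g(x')\le0.01n$. In that case, consider any set of at least $1000n$ points, all but at most $n$ of which are examples. Its average has norm at most $0.11\sqrt n$, so it is not balanced.

Thus every balanced set contains more than $n$ points whose labels the lifter has not seen. Run the lifter against the learner that always returns a table. Each call is both balanced and correctly labeled with probability at most $2^{-n}$. With at most $2^{cn}$ calls, this run therefore agrees with the real one with probability $1-o(1)$. Its output is independent of $f$ away from the examples, so its error is $\frac12-o(1)$. ∎
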